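# Parallel Doubly Stochastic Algorithms with Optimal Deviations and Almost Sure Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random parallel stochastic algorithm (RAPSA) of Mokhtari, Koppel and Ribeiro, each of $I$ processors updates one of $B$ blocks using its own random sample. Their main theorem gives almost sure convergence and an expected error of order $B/(It)$ for strongly convex objectives. We determine, up to absolute constants, the optimal noise term at every confidence level and the optimal almost sure rate on this architecture. Only bounds on the second moments of the block gradients are assumed. With balanced blocks, the error at confidence $1-\delta$ is of order $(B+\log(1/\delta))/(It)$, whereas the best known bounds for gradient clipping give $(B+\sqrt B\log(1/\delta))/(It)$. The almost sure rate is of order $\log\log t/(It)$, with no factor $B$. The new ingredient is an online gate that discards a gradient when it would exhaust a matrix-valued budget. We also give an accelerated version for smooth unconstrained problems, and lower bounds that hold for all algorithms.

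## 1. Introduction

Many learning tasks amount to minimizing an expected loss over a closed convex set $\mathcal X\subseteq\mathbb R^p$:

$$x^*:=\operatorname*{argmin}_{x\in\mathcal X}F(x),\qquad F(x):=\mathbb E_\theta f(x,\theta),\qquad F^*:=F(x^*).\tag{1}$$

For problems with many samples and many features, Mokhtari, Koppel and Ribeiro (2016) split $x$ into $B$ blocks $x_b\in\mathbb R^{p_b}$ and let $I$ processors work concurrently. We call the evaluation of one block $\nabla_bf(x,\theta)$ on a fresh sample a *query*. An *iteration* consists of at most $I$ simultaneous queries.

Their main theorem assumes that $F$ is $m$-strongly convex and $M$-smooth and that $\mathbb E\|\nabla f\|^2\le K$. It states that RAPSA with diminishing stepsizes converges almost surely, and it bounds the expected error by a quantity that is at best of order $BMK/(m^2It)$. It gives no almost sure rate, and the only deviation bound it implies is Markov's inequality.

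Related block methods include stochastic block mirror descent with nonuniform sampling (Dang and Lan, 2015) and accelerated variance reduction for finite training sets (Shen et al., 2016). The strongest deviation bounds under finite variance, however, come from the general theory of stochastic gradients. Let $\sigma^2$ bound the trace of the noise covariance and let $v$ bound its largest eigenvalue. Truncation, clipping and confidence boosting give noise terms that are at best proportional to $\sigma^2\log(1/\delta)$ (Nazin et al., 2019; Gorbunov et al., 2020; Davis et al., 2021). Refined analyses of clipping reduce the leading term to $\sigma^2+\sqrt{\sigma^2v}\,\log(1/\delta)$ (Das et al., 2024; Liu, 2025). These are the best bounds known to us and the closest earlier results.

For the simpler task of estimating a mean from a stored sample, the Gaussian benchmark $\sigma^2+v\log(1/\delta)$ is attainable (Lugosi and Mendelson, 2019; Hopkins, 2020; Diakonikolas et al., 2020). A robust mean estimator can be called at every step of gradient descent (Prasad et al., 2020). Its errors are then treated as adversarial, which costs powers of $M/m$ in the noise term.

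As for almost sure rates, classical laws of the iterated logarithm are asymptotic and need more than two moments as well as second-order regularity at the solution (Pelletier, 1998). Ou, Paudice and Wang (2026) study the last iterate for general convex objectives.

This paper attains the Gaussian benchmark for problem (1). Let $K_b$ and $V_b\le K_b$ bound the trace and the largest eigenvalue of the second moment matrix of $\nabla_bf$, and put

$$\bar K:=\Big(\sum_{b=1}^B\sqrt{K_b}\Big)^2,\qquad \bar V:=\sum_{b=1}^BV_b .\tag{2}$$

We show that the optimal noise term at confidence $1-\delta$ and the optimal almost sure rate are, respectively,

$$\frac{\bar K+\bar V\log(1/\delta)}{mIt}\qquad\text{and}\qquad\frac{\bar V\log\log t}{mIt}.$$

For balanced blocks, $K_b=V_b=K/B$, the bounds compare as follows.

| Result | Leading error at confidence $1-\delta$, in units of $K/(mIt)$ |
|---|---|
| Mokhtari et al., with Markov's inequality | $B(M/m)/\delta$ |
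| Clipping, standard analyses | $B\log(1/\delta)$ |
| Clipping, refined analyses | $B+\sqrt B\log(1/\delta)$ |
| This paper, upper and lower bounds | $B+\log(1/\delta)$ |

The result is also an improvement for $B=1$, where it replaces $\sqrt{\sigma^2v}$ by $v$ for ordinary stochastic gradients.

Section 2 introduces the algorithm and Section 3 its accelerated version. Section 4 states the guarantees and the lower bounds. The proofs are in the appendices.

## 2. Gated Random Parallel Stochastic Algorithm (GRAPSA)

The algorithm uses $m$ and the bounds $0<V_b\le K_b$. Set

$$\pi_b:=\frac12\left(\sqrt{\frac{K_b}{\bar K}}+\frac{V_b}{\bar V}\right),\qquad v:=4\bar V,\qquad \beta:=\frac m{1200}.\tag{3}$$

The $\pi_b$ sum to one. We write $E_bh$ for the vector that equals $h$ on block $b$ and zero elsewhere.

A *gate of length $n$* receives vectors $g_1,\dots,g_n$ in turn, each with a direction $u_k$. It starts from the budget $Q_1=U\,\mathrm{Id}$, where $U:=8vn$. On input $k$ it computes a score and a decision,

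$$a_k:=g_k^\top Q_k^{-1}g_k+\frac{\beta^2}{v^2}\langle g_k,u_k\rangle^2,\qquad \chi_k:=\mathbf 1\{a_k\le 1/2\}.\tag{4}$$

It outputs $\chi_kg_k$, charges this output to the budget, and refills the budget slightly:

$$Q_{k+1}:=\frac n{n+1}\big(Q_k-\chi_kg_kg_k^\top\big)+\frac U{n+1}\,\mathrm{Id}.\tag{5}$$

Norm clipping uses one threshold for all directions. The gate becomes strict only in directions where it has already admitted large gradients. It can be viewed as an online counterpart of spectral filtering in robust statistics (Diakonikolas et al., 2020). The first term of (4) is borrowed from the barrier method of Batson, Spielman and Srivastava (2012), which Srivastava and Vershynin (2013) applied to random vectors. The epoch structure below follows Hazan and Kale (2014).

**Algorithm 1 (GRAPSA).** Choose $\bar x^0\in\mathcal X$. For epochs $s=1,2,\dots$:

1. Set $J=2^s$, $\gamma=1/(64\beta J)$ and $x^1=\bar x^{s-1}$. Open a new gate of length $IJ$.
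2. For $j=1,\dots,J$:
   - Each processor independently draws a block $b\sim\pi$ and a sample $\theta$.
   - It submits $g=E_b\nabla_bf(x^j,\theta)/\pi_b$ with direction $x^j-\bar x^{s-1}$. Inputs are ordered by processor index.
   - With $\hat g^j$ the average of the $I$ outputs, set $x^{j+1}=\Pi_{\mathcal X}(x^j-\gamma\hat g^j)$.
3. Set $\bar x^s=\frac1J\sum_{j=1}^Jx^j$.

The estimate $\hat x^t$ after $t$ iterations is the most recent $\bar x^s$. The algorithm does not depend on a confidence level or a horizon.

Each input is supported on one block, so $Q_k$ stays block diagonal and processors on different blocks can evaluate (4) concurrently. The refills of an idle block can be applied together at its next visit. The gate therefore needs memory $\sum_bp_b^2$ and one $p_b\times p_b$ linear solve per query. If $\mathcal X$ is a product of block sets, an iteration changes only the selected blocks.

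## 3. Accelerated Gated Random Parallel Stochastic Algorithm

When $\mathcal X=\mathbb R^p$ the gradient is unbounded, and it is natural to let $K_b,V_b$ bound only the covariance. We then subtract a rough estimate of the gradient before applying the gate. This estimate comes from the median trick (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016).

A *center of order $\ell$* at $x$ is computed separately for each block $b$. Form $\ell$ independent averages, each of $\lceil36K_b/V_b\rceil$ samples of $\nabla_bf(x,\theta)$. For each average, find the smallest closed ball around it that contains more than $\ell/2$ of the averages. Let $c_b$ be an average whose ball is smallest. The total cost is at most $37D\ell$ queries, where

$$D:=\sum_{b=1}^BK_b/V_b .$$

The outer method is Nesterov's, restarted with growing accuracy as in Ghadimi and Lan (2013). Given $\delta\in(0,1/3)$ and a positive $\bar\Delta\ge F(\bar x^0)-F^*$, set

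$$\rho=\frac12\sqrt{\frac mM},\qquad J=\Big\lceil\frac{16}\rho\Big\rceil,\qquad \nu=\frac{\bar K+\bar V\log(1/\delta)}{m\bar\Delta},$$

$$L_s=\Big\lceil\frac{\nu2^s}J\Big\rceil,\qquad \ell_s=\Big\lceil8\log\frac{BJs(s+1)}\delta\Big\rceil .$$

**Algorithm 2 (Accelerated GRAPSA).** For epochs $s=1,2,\dots$:

1. Set $y^1=z^1=\bar x^{s-1}$. Open a new gate of length $JL_s$.
2. For $j=1,\dots,J$:
   - Set $x^j=(y^j+\rho z^j)/(1+\rho)$ and $\tilde z^j=(1-\rho)z^j+\rho x^j$.
   - Compute a center $c^j$ of order $\ell_s$ at $x^j$.
   - Draw $L_s$ independent pairs $(b,\theta)$ with $b\sim\pi$. Submit each $g=E_b(\nabla_bf(x^j,\theta)-c_b^j)/\pi_b$ with direction $\tilde z^j-\bar x^{s-1}$.
   - Let $\hat g^j$ be $c^j$ plus the average of the $L_s$ outputs.
   - Set $y^{j+1}=x^j-\hat g^j/(2M)$ and $z^{j+1}=\tilde z^j-(\rho/m)\hat g^j$.
3. Set $\bar x^s=\frac1J\sum_{j=1}^Jy^j$.

The queries of each step are shared among the $I$ processors. As before, $\hat x^t$ is the most recent $\bar x^s$ after $t$ iterations.

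## 4. Convergence Analysis

Throughout, $C$ denotes an absolute constant whose value may change between statements.

**Assumption 1.** The losses are differentiable, $\mathbb E\nabla f(x,\theta)=\nabla F(x)$, and $F$ is $m$-strongly convex on $\mathcal X$.

**Assumption 2.** For all $x\in\mathcal X$ and all $b$, the vector $h=\nabla_bf(x,\theta)$ satisfies $\mathbb E\|h\|^2\le K_b$ and $\mathbb E\,hh^\top\preceq V_b\,\mathrm{Id}$.

**Assumption 3.** We have $\mathcal X=\mathbb R^p$, the gradient $\nabla F$ is $M$-Lipschitz, and the bounds of Assumption 2 hold for $h=\nabla_bf(x,\theta)-\nabla_bF(x)$.

The losses need not be convex, and $V_b=K_b$ is always a valid choice. Assumptions 2 and 3 are alternatives. Assumption 2 is the blockwise form of the moment condition of Mokhtari et al., and it requires no smoothness. Like their condition, it is compatible with strong convexity only on a bounded set (Nguyen et al., 2018), which is why Algorithm 1 projects. Assumption 3 covers the unconstrained problem.

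### 4.1 Convergence of GRAPSA

We begin with properties of the gate that hold for every input sequence. Write

$$A:=\sum_{k=1}^n\chi_ka_k,\qquad \Psi_k:=\operatorname{tr}(UQ_k^{-1}-\mathrm{Id}).$$

**Lemma 1.** We have $0\prec Q_k\preceq U\,\mathrm{Id}$ for all $k$, and

$$\sum_{k=1}^n\chi_kg_kg_k^\top\preceq22vn\,\mathrm{Id},\qquad \sum_{k=1}^n\chi_k\|g_k\|^2\le UA,\qquad \sum_{k=1}^n\Psi_k\le2nA.\tag{6}$$

*Proof.* See Appendix A.1.

The first bound limits the fluctuations in every fixed direction. The third limits how long the budget can remain depleted, and hence the bias caused by discarding inputs. The next proposition combines the two effects. We write $\mathbb E_k$ for expectation given $\mathcal F_k$.

**Proposition 1.** Let $n=JL$, and split the inputs into $J$ consecutive batches of length $L$. Suppose that $(g_k)$ is adapted to a filtration $(\mathcal F_k)$ and

$$\mathbb E_{k-1}\,g_kg_k^\top\preceq v\,\mathrm{Id},\qquad \mathbb E_{k-1}\|g_k\|^2\le\sigma^2.\tag{7}$$

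Suppose that all inputs of batch $j$ use one $\mathcal F_{(j-1)L}$-measurable direction $u^j$. For an $\mathcal F_0$-measurable vector $w$, put

$$d^j:=u^j+w,\qquad \varepsilon^j:=\frac1L\sum_{k\in\text{batch }j}(\mathbb E_{k-1}g_k-\chi_kg_k).$$

Then there is an $\mathcal F_n$-measurable $Z$ with $\mathbb E_0e^Z\le1$ such that

$$\frac1J\sum_j\langle\varepsilon^j,d^j\rangle+\frac1{64\beta J^2}\sum_j\|\varepsilon^j\|^2\le\frac{21\beta}J\sum_j\|d^j\|^2+42\beta\|w\|^2+\frac{6(\sigma^2+vZ)}{\beta n}.\tag{8}$$

*Proof.* See Appendix A.2.

The gate does not need to know $w$, so we may take $w=\bar x^{s-1}-x^*$. The random term $Z$ in (8) is multiplied by $v$ rather than by $\sigma^2$, and this leads to the main result.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 has the following properties.

(i) For every $t\ge3$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$F(\hat x^t)-F^*\le C\,\frac{\bar K+\bar V\big(I+\log(1/\delta)\big)}{mIt}.\tag{9}$$

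Moreover, $\mathbb E[F(\hat x^t)-F^*]\le C(\bar K+\bar VI)/(mIt)$.

(ii) With probability at least $1-\delta$, the bound (9) holds simultaneously for all $t\ge3$ when $\log(1/\delta)$ is replaced by $\log(1/\delta)+\log\log t$.

(iii) Almost surely, $\hat x^t\to x^*$ and

$$\limsup_{t\to\infty}\frac{t\,(F(\hat x^t)-F^*)}{\log\log t}\le C\,\frac{\bar V}{mI}.\tag{10}$$

*Proof.* See Appendix A.3.

The term $\bar VI$ in (9) is at most $\bar K$ when $I=1$, and also when $I\le B$ and the $K_b$ are equal. Since $\bar V\le\sum_bK_b$, the number of blocks does not multiply the rate (10).

**Remark 1.** Suppose that only the total bound $\mathbb E\|\nabla f\|^2\le K$ of Mokhtari et al. is available, and that $I\le B$. The proof of Theorem 1 uses Assumption 2 only through (7) and a bound $\|\nabla F\|\le G$. With $\pi_b=1/B$, these hold for $v=\sigma^2=BK$ and $G^2=K$. We obtain almost sure convergence, expected error at most $CBK/(mIt)$, and the deviation bound $CBK(1+\log(1/\delta))/(mIt)$. Thus both conclusions of their theorem hold for GRAPSA, without smoothness and without the factor $M/m$.

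### 4.2 Convergence of Accelerated GRAPSA

Smoothness removes the term $\bar VI$ and lets variances replace second moments.

**Theorem 2.** Let Assumptions 1 and 3 hold, let $0<\epsilon\le\bar\Delta$, and put $\Lambda=\log(e\bar\Delta/\epsilon)$. There is a deterministic

$$t\le C\,\frac{\bar K+\bar V\log(1/\delta)}{mI\epsilon}+C\Lambda\sqrt{\frac Mm}\left(1+\frac DI\log\frac{BM\Lambda}{m\delta}\right)\tag{11}$$

at which Algorithm 2 satisfies $F(\hat x^t)-F^*\le\epsilon$ with probability at least $1-2\delta$. In addition, $\hat x^t\to x^*$ and (10) hold almost surely.

*Proof.* See Appendix B.

If $V_b=K_b$, then $D=B$. In general one may replace $V_b$ by $\max\{V_b,K_b/\log(1/\delta)\}$. This at most doubles the first term of (11) and gives $D\le B\log(1/\delta)$. Up to logarithms, the second term is then the cost of noiseless accelerated gradient descent on this architecture. We do not claim that the second term is optimal.

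### 4.3 Lower Bounds

The lower bounds apply to every randomized algorithm that chooses blocks and query points adaptively. They use the losses

$$f(x,\theta)=\frac m2\|x\|^2-\langle\theta,x\rangle.\tag{12}$$

Given $0<V_b\le K_b$, let $p_b=\lfloor K_b/V_b\rfloor$. Let $P_\mu$ be the instance in which the blocks $\theta_b\sim\mathcal N(\mu_b,\frac12V_b\,\mathrm{Id})$ are independent. On $\mathbb R^p$ it satisfies Assumptions 1 and 3 with $M=m$.

**Theorem 3.** Fix any algorithm, and let $\delta\le1/16$.

(i) For every $t$ there is $\mu$ such that, under $P_\mu$, with probability at least $\delta$,

$$F(\hat x^t)-F^*\ge\frac{\bar K+\bar V\log(1/\delta)}{512\,mIt}.$$

(ii) For Lebesgue almost every $\mu$, almost surely under $P_\mu$,

$$\limsup_{t\to\infty}\frac{t\,(F(\hat x^t)-F^*)}{\log\log t}\ge\frac{\bar V}{128\,mI}.$$

(iii) Let $\mathcal X=\{x\in\mathbb R^B:m\|x\|\le\sqrt K/2\}$ and $It\ge B\log(1/\delta)$. There is a law of $\theta$ with $\mathbb E\|\nabla f\|^2\le K$ on $\mathcal X$ for which, with probability at least $\delta$,

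$$F(\hat x^t)-F^*\ge \frac{BK\log(1/\delta)}{128\,mIt}.$$

*Proof.* See Appendix C.

The instance $P_\mu$ also satisfies Assumption 2 on $\mathcal X=\{x:m\|x_b\|\le\sqrt{V_b}/4\text{ for all }b\}$ whenever $\mu/m\in\mathcal X$. This covers the instances of (i) for all large $t$, and a set of positive measure in (ii). Consequently:

- the rate (10) and the first term of (11) are optimal;
- the bound (9) is optimal for large $t$ whenever $\bar VI\le\bar K$;
- by (iii), the deviation bound of Remark 1 is optimal when only the total $K$ is known.

**Remark 2.** Using separate samples for separate blocks is essential for (10). Take $\theta=\xi h$, where $\xi$ is a scalar Gaussian of variance $\bar V/2$ with unknown mean, and $h$ is a unit vector with $\|h_b\|^2=V_b/\bar V$. A method that evaluates the full gradient on each sample spends $B$ block evaluations per observation of $\xi$. Theorem 3(ii), applied to one scalar block, shows that its almost sure rate is worse than (10) by a factor of order $B$.

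## 5. Conclusions

Nonuniform block selection, averaging and a block diagonal gate turn RAPSA into a method whose deviations under finite variance match the best possible under Gaussian noise. Its almost sure rate is optimal and carries no factor for the number of blocks.

These guarantees concern the modified algorithms, and they require knowledge of $m$ and of the moment bounds. We have not optimized the constants, run experiments, or treated asynchronous updates. The gate uses memory $O(p)$ when the blocks have bounded size. Whether this memory suffices for large blocks remains open.

## Appendix A. Proofs of Results Leading to Theorem 1

### A.1 Proof of Lemma 1

Put $R_k=Q_k-\chi_kg_kg_k^\top$. If $\chi_k=1$, then $g_k^\top Q_k^{-1}g_k\le1/2$, so $g_kg_k^\top\preceq Q_k/2$. Hence $Q_k/2\preceq R_k\preceq Q_k$, and $0\prec Q_k\preceq U\,\mathrm{Id}$ follows by induction. In particular $\|g_k\|^2\le Ua_k$, which gives the second bound in (6).

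Unrolling (5) gives

$$U\,\mathrm{Id}\succeq U\,\mathrm{Id}-Q_{n+1}=\sum_{k=1}^n\Big(\frac n{n+1}\Big)^{n-k+1}\chi_kg_kg_k^\top\succeq e^{-1}\sum_{k=1}^n\chi_kg_kg_k^\top .$$

Since $8e<22$, the first bound follows.

For the third bound, (5) gives $Q_{k+1}-R_k=(U\,\mathrm{Id}-Q_{k+1})/n$. By concavity of $\log\det$,

$$\log\det Q_{k+1}-\log\det R_k\ge\operatorname{tr}\big[Q_{k+1}^{-1}(Q_{k+1}-R_k)\big]=\Psi_{k+1}/n .$$

Also,

$$\log\det R_k-\log\det Q_k=\log(1-\chi_kg_k^\top Q_k^{-1}g_k)\ge-2\chi_ka_k.$$

Add these inequalities and sum over $k$. Since $Q_{n+1}\preceq Q_1$, we get $\sum_{k=2}^{n+1}\Psi_k\le2nA$. Finally, $\Psi_1=0$ and $\Psi_{n+1}\ge0$. ∎

### A.2 Proof of Proposition 1

For $k$ in batch $j$, write $u_k=u^j$ and $d_k=d^j$. Put

$$\bar A=\sum_k\mathbb E_{k-1}a_k,\qquad H=\frac{\sigma^2}{8v}+\frac{\beta^2}v\sum_k\|u_k\|^2 .$$

**Step 1: the total score.** The matrix $UQ_k^{-1}-\mathrm{Id}$ is positive semidefinite and $\mathcal F_{k-1}$-measurable. Hence (7) gives

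$$\mathbb E_{k-1}a_k\le\frac{\sigma^2+v\Psi_k}{8vn}+\frac{\beta^2}v\|u_k\|^2 .$$

Summing and using the third bound in (6) yields $\bar A\le H+A/4$.

Define $Y_1=A-2\bar A$. Since $e^x\le1+2x$ on $[0,1/2]$, we have $\mathbb E_{k-1}e^{\chi_ka_k}\le\exp(2\mathbb E_{k-1}a_k)$. Therefore $\mathbb E_0e^{Y_1}\le1$. Substituting $A=2\bar A+Y_1$ into $\bar A\le H+A/4$ gives

$$\bar A\le2H+Y_1/2,\qquad A\le4H+2Y_1.\tag{13}$$

**Step 2: an exponential inequality.** We use an elementary bound of the kind employed by Catoni (2012):

$$e^{x-x^2/2}\le1+x+x^2/2\qquad(x\in\mathbb R).$$

It holds because $\log(1+x+x^2/2)-x+x^2/2$ vanishes at zero, and its derivative $x(1+x/2+x^2/2)/(1+x+x^2/2)$ has the sign of $x$.

Let $h_k$ be any $\mathcal F_{k-1}$-measurable vectors, and put $\zeta_k=\langle g_k,h_k\rangle$. We have $(1-\chi_k)\zeta_k\le\frac12\zeta_k^2+\frac12(1-\chi_k)\le\frac12\zeta_k^2+a_k$. Therefore

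$$\begin{aligned}\mathbb E_{k-1}e^{-\chi_k\zeta_k-\chi_k\zeta_k^2/2}&\le1-\mathbb E_{k-1}[\chi_k\zeta_k]+\tfrac12\mathbb E_{k-1}\zeta_k^2\\&\le\exp\big(\mathbb E_{k-1}[-\zeta_k+\zeta_k^2+a_k]\big).\end{aligned}$$

Iterating over $k$ shows that $\mathbb E_0e^{X(h)}\le1$, where

$$X(h):=\sum_k\Big(\mathbb E_{k-1}\zeta_k-\chi_k\zeta_k-\tfrac12\chi_k\zeta_k^2-\mathbb E_{k-1}\zeta_k^2\Big)-\bar A.\tag{14}$$

**Step 3: the linear term.** Take $h_k=(\beta/v)d_k$ and put $Y_2=X(h)$. By (4) and the first bound in (6),

$$\frac12\sum_k\chi_k\zeta_k^2\le\frac{\beta^2}{v^2}\sum_k\chi_k\big(\langle g_k,u_k\rangle^2+\langle g_k,w\rangle^2\big)\le A+\frac{22\beta^2n}v\|w\|^2 .$$

By (7), $\mathbb E_{k-1}\zeta_k^2\le(\beta^2/v)\|d_k\|^2$. Hence

$$\frac{\beta L}v\sum_j\langle\varepsilon^j,d^j\rangle\le Y_2+A+\bar A+\frac{\beta^2}v\Big(\sum_k\|d_k\|^2+22n\|w\|^2\Big).\tag{15}$$

**Step 4: the quadratic term.** We apply the method of mixtures (de la Peña et al., 2004). For fixed vectors $\xi^1,\dots,\xi^J$, take $h_k=\xi^j$ on batch $j$. Then

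$$X(h)=\sum_j\Big(L\langle\varepsilon^j,\xi^j\rangle-\tfrac12\langle\xi^j,\Gamma_j\xi^j\rangle\Big)-\bar A,$$

where

$$\Gamma_j=\sum_{k\in\text{batch }j}\big(\chi_kg_kg_k^\top+2\mathbb E_{k-1}g_kg_k^\top\big).$$

By (6) and (7), $\Gamma_j\preceq24vn\,\mathrm{Id}$ and $\sum_j\operatorname{tr}\Gamma_j\le UA+2n\sigma^2$.

Let $e^{Y_3}$ be the integral of $e^{X(h)}$ over independent $\xi^j\sim\mathcal N(0,\mathrm{Id}/U)$. Tonelli's theorem gives $\mathbb E_0e^{Y_3}\le1$. Evaluating the Gaussian integral,

$$Y_3=\sum_j\Big(\frac{L^2}2\big\langle\varepsilon^j,(\Gamma_j+U\,\mathrm{Id})^{-1}\varepsilon^j\big\rangle-\frac12\log\det(\mathrm{Id}+\Gamma_j/U)\Big)-\bar A .$$

Since $\Gamma_j+U\,\mathrm{Id}\preceq32vn\,\mathrm{Id}$ and $\log\det(\mathrm{Id}+\Gamma_j/U)\le\operatorname{tr}\Gamma_j/U$,

$$\frac{L^2}{64vn}\sum_j\|\varepsilon^j\|^2\le Y_3+\frac A2+\bar A+\frac{\sigma^2}{8v}.\tag{16}$$

**Step 5: conclusion.** Put $Z=(4Y_1+Y_2+Y_3)/6$. Convexity of the exponential gives $\mathbb E_0e^Z\le1$.

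By (13), $\frac32A+2\bar A\le10H+4Y_1$. Also $\|u_k\|^2\le2\|d_k\|^2+2\|w\|^2$. The right sides of (15) and (16) therefore add up to at most

$$6Z+\frac{11\sigma^2}{8v}+\frac{\beta^2}v\Big(21\sum_k\|d_k\|^2+42n\|w\|^2\Big).$$

Multiplying the sum of (15) and (16) by $v/(\beta n)$ gives (8). ∎

### A.3 Proof of Theorem 1

The following lemma links the epochs of both algorithms.

**Lemma 2.** Let $(Z_s)$ be adapted with $\mathbb E[e^{Z_s}\mid\text{past}]\le1$. Let $P,R\ge0$, $\nu>0$ and $n_s\ge\nu2^s$ be deterministic. There are random variables $W_s$ with $\mathbb Ee^{W_s}\le1$ such that, on the event that

$$\Delta_s\le\frac{\Delta_{s-1}}4+\frac{P+RZ_s}{n_s}\tag{17}$$

holds for all $s\ge1$, we have

$$\Delta_s\le4^{-s}\Delta_0+\frac{2P+RW_s}{\nu2^s}.\tag{18}$$

Almost surely on the event that (17) holds for all large $s$, we have $\limsup_s\nu2^s\Delta_s/\log s\le R$.

*Proof.* Set $W_0=0$ and $W_s=W_{s-1}/2+(\nu2^s/n_s)Z_s$. Both coefficients lie in $[0,1]$. Jensen's inequality and induction give $\mathbb Ee^{W_s}\le\mathbb Ee^{W_{s-1}/2}\le1$.

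Put $X_s=\nu2^s\Delta_s-2P-RW_s$. Inequality (17) implies $X_s\le X_{s-1}/2$, which proves (18). If (17) holds for all large $s$, then $\limsup X_s\le0$.

For each $\eta>0$ we have $\mathbb P(W_s>(1+\eta)\log s)\le s^{-1-\eta}$. The Borel–Cantelli lemma gives $\limsup W_s/\log s\le1$ almost surely, and the last claim follows. ∎

Write $\Delta_s=F(\bar x^s)-F^*$ and consider epoch $s$. An input of batch $j$ has conditional mean $\nabla F(x^j)$. Its second moment matrix is block diagonal, with blocks $\mathbb E[\nabla_bf\,\nabla_bf^\top]/\pi_b$. By (3),

$$\max_bV_b/\pi_b\le2\bar V,\qquad \sum_bK_b/\pi_b\le2\bar K.\tag{19}$$

Thus (7) holds with $v=4\bar V$ and $\sigma^2=4\bar K$. Jensen's inequality gives $\|\nabla_bF\|^2\le V_b$, so $\|\nabla F\|^2\le G^2:=\bar V$.

Apply Proposition 1 with $L=I$ and $w=\bar x^{s-1}-x^*$, and call the resulting variable $Z_s$. Here $d^j=x^j-x^*$ and $\hat g^j=\nabla F(x^j)-\varepsilon^j$. Nonexpansiveness of the projection gives

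$$\|d^{j+1}\|^2\le\|d^j\|^2-2\gamma\langle\hat g^j,d^j\rangle+2\gamma^2\big(G^2+\|\varepsilon^j\|^2\big).$$

Summing over $j$ with $\gamma=1/(64\beta J)$,

$$\frac1J\sum_j\langle\nabla F(x^j),d^j\rangle\le32\beta\|w\|^2+\frac{G^2}{64\beta J}+\frac1J\sum_j\langle\varepsilon^j,d^j\rangle+\frac1{64\beta J^2}\sum_j\|\varepsilon^j\|^2 .$$

By strong convexity and Jensen's inequality, the left side is at least $\Delta_s+\frac m{2J}\sum_j\|d^j\|^2$. Bound the last two terms on the right by (8). The terms in $\|d^j\|^2$ can then be dropped, because $21\beta\le m/2$. Since $\|w\|^2\le2\Delta_{s-1}/m$ and $148\beta/m\le1/4$, we obtain (17) with

$$n_s=I2^s,\qquad \nu=I,\qquad P=\frac{7200(\sigma^2+IG^2)}m,\qquad R=\frac{7200v}m .$$

Strong convexity also gives $\Delta_0\le G^2/(2m)\le P/I$. If $s$ is the last epoch completed at time $t\ge3$, then $2^s\le t<2^{s+2}$. Hence (18), whose left side is nonnegative, yields

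$$F(\hat x^t)-F^*\le\frac{4(3P+RW_s)}{It}.$$

Part (i) follows from $\mathbb P(W_s>\log(1/\delta))\le\delta$ and $\mathbb EW_s\le0$.

For (ii), a union bound shows that $W_s\le\log(s(s+1)/\delta)$ for all $s$ with probability at least $1-\delta$. Moreover, $\log(s(s+1))\le2+2\log\log t$.

For (iii), the last claim of Lemma 2 and $\log s\sim\log\log t$ give (10). Strong convexity then gives $\hat x^t\to x^*$. ∎

## Appendix B. Proof of Theorem 2

**Centers.** Call a center at $x$ *good* if $\|c_b-\nabla_bF(x)\|^2\le V_b$ for every $b$.

By Markov's inequality, each average lies within $\sqrt{V_b}/3$ of $\nabla_bF(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages do so with probability at least $1-e^{-\ell/8}$. In that case the selected ball has radius at most $2\sqrt{V_b}/3$ and contains one of these averages, so $\|c_b-\nabla_bF(x)\|\le\sqrt{V_b}$.

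Thus epoch $s$ contains a bad center with probability at most $\delta/(s(s+1))$. With probability at least $1-\delta$ all centers are good, and almost surely only finitely many are bad.

**One accelerated step.** Omit the index $j$, and put

$$\Phi=F(y)-F^*+\frac m2\|z-x^*\|^2,\qquad d=\tilde z-x^*,\qquad \varepsilon=\nabla F(x)-\hat g.$$

Since $\rho^2/m=1/(4M)$,

$$F(y^+)\le F(x)-\frac{\langle\nabla F(x),\hat g\rangle}{2M}+\frac{\|\hat g\|^2}{8M},$$

$$\frac m2\|z^+-x^*\|^2=\frac m2\|d\|^2-\rho\langle\hat g,d\rangle+\frac{\|\hat g\|^2}{8M}.$$

We have $-\rho d=\rho(x^*-x)+(1-\rho)(y-x)$. Strong convexity therefore gives

$$-\rho\langle\nabla F(x),d\rangle\le\rho F^*+(1-\rho)F(y)-F(x)-\frac{\rho m}2\|x-x^*\|^2 .$$

In addition,

$$\|d\|^2\le(1-\rho)\|z-x^*\|^2+\rho\|x-x^*\|^2,\qquad \|\hat g\|^2-2\langle\nabla F(x),\hat g\rangle\le\|\varepsilon\|^2.$$

Combining these relations,

$$\Phi^+\le(1-\rho)\Phi+\rho\langle\varepsilon,d\rangle+\frac{\rho^2}m\|\varepsilon\|^2.\tag{20}$$

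Since $\tilde z$ is a convex combination of $y$ and $z$, we also have $\frac m2\|d\|^2\le\Phi$.

**One epoch.** Consider a comparison run of epoch $s$. It starts from the actual $\bar x^{s-1}$ and uses the same random draws, but it replaces each bad center by the exact gradient. The two runs coincide if the actual epoch has no bad center.

In the comparison run, $\nabla_bf-c_b$ has a second moment matrix with largest eigenvalue at most $2V_b$ and trace at most $2K_b$. Include the samples for $c^j$ in $\mathcal F_{(j-1)L_s}$. By (19), condition (7) holds with $v=4\bar V$ and $\sigma^2=4\bar K$. Proposition 1 applies with $w=\bar x^{s-1}-x^*$, and its $d^j,\varepsilon^j$ are those of (20). Let $Z_s$ be the resulting variable.

Put $\bar\Phi=\frac1J\sum_{j=1}^J\Phi^j$. Summing (20) and using $\Phi^1\le2\Delta_{s-1}$,

$$\bar\Phi\le\frac{2\Delta_{s-1}}{\rho J}+\frac1J\sum_j\langle\varepsilon^j,d^j\rangle+\frac\rho{mJ}\sum_j\|\varepsilon^j\|^2 .$$

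We have $16\le\rho J\le16.5<m/(64\beta)$, so (8) bounds the last two terms. With $n_s=JL_s\ge\nu2^s$, this gives

$$\bar\Phi\le0.125\,\Delta_{s-1}+0.035\,\bar\Phi+0.07\,\Delta_{s-1}+\frac{7200(\sigma^2+vZ_s)}{mn_s}.$$

If the epoch has no bad center, then $\Delta_s\le\bar\Phi$ by convexity. Hence (17) holds for that epoch with $P=C_0\bar K/m$ and $R=C_0\bar V/m$, where $C_0=28800/0.965$.

**Conclusion.** Fix $S$. With probability at least $1-2\delta$, all centers are good and $W_S\le\log(1/\delta)$. On this event, (18) and the definition of $\nu$ give

$$\Delta_S\le(1+2C_0)2^{-S}\bar\Delta.$$

Take $S=\lceil\log_2((1+2C_0)\bar\Delta/\epsilon)\rceil=O(\Lambda)$. The number of iterations in the first $S$ epochs is at most

$$\sum_{s=1}^SJ\Big(2+\frac{L_s+37D\ell_s}I\Big)\le\frac{2^{S+1}\nu}I+JS\Big(3+\frac{37D\ell_S}I\Big).$$

This proves (11).

Almost surely, (17) holds for all large $s$. Epoch $s$ ends at time $(1+o(1))2^{s+1}\nu/I$. The last claim of Lemma 2 therefore gives (10), and strong convexity gives $\hat x^t\to x^*$. ∎

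## Appendix C. Proof of Theorem 3

Write $T=It$ and $\mu=\mathbb E\theta$. For the losses (12), a query to block $b$ is equivalent to observing $\theta_b$. Whenever $\mu/m\in\mathcal X$,

$$F(x)-F^*=\frac{\|mx-\mu\|^2}{2m}.$$

By the chain rule, the Kullback–Leibler divergence between two transcript laws is $\sum_b n_b\,\mathrm{KL}_b$. Here $n_b$ is the expected number of queries to block $b$ under the first law, and $\mathrm{KL}_b$ is the divergence of one observation.

We also use the Bretagnolle–Huber inequality $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (see Tsybakov, 2009). It gives the following *two-point bound*. If two instances have means at distance $\lambda$ and transcript divergence at most $\log\frac1{4\delta}$, then on one of them the error is at least $\lambda^2/(8m)$ with probability at least $\delta$.

### C.1 Proof of part (i)

Under $\mu=0$, some block has $n_b\le TV_b/\bar V$. Shift one coordinate of its mean by $\lambda$, where $\lambda^2=(\bar V/T)\log\frac1{4\delta}$. The divergence is $n_b\lambda^2/V_b\le\log\frac1{4\delta}$. Since $\log\frac1{4\delta}\ge\frac12\log\frac1\delta$, the two-point bound gives an error of at least $\bar V\log(1/\delta)/(16mT)$ with probability at least $\delta$.

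For the other term we use Assouad's method. Put

$$\tau_b=\sqrt{p_bV_b},\qquad \tau=\sum_b\tau_b,\qquad \lambda_b^2=\frac{V_b\tau}{8T\tau_b}.$$

Note that $\tau^2\ge\bar K/2$. Give every coordinate of $\mu_b$ the value $\pm\lambda_b$, with independent uniform signs. Let $\bar n_b$ be the expected number of queries to block $b$ under this prior.

Flipping one sign in block $b$ gives divergence $4\lambda_b^2/V_b$ per observation. By Pinsker's and Jensen's inequalities, the total variation distance between the two transcripts, averaged over the signs, is at most

$$\eta_b:=\sqrt{\frac{\bar n_b\tau}{4T\tau_b}}.$$

Hence the sign of that coordinate is estimated wrongly with probability at least $(1-\eta_b)/2$.

Let $\mathcal H$ be the sum of $\lambda_b^2$ over the coordinates where $m\hat x^t$ and $\mu$ differ in sign, counting zero as positive. Then $\mathcal H\le\|m\hat x^t-\mu\|^2$ and

$$\mathcal H\le\mathcal W:=\sum_bp_b\lambda_b^2=\frac{\tau^2}{8T}.$$

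Block $b$ carries the fraction $\tau_b/\tau$ of $\mathcal W$, and $\sum_b(\tau_b/\tau)\eta_b\le1/2$ by Cauchy–Schwarz. Thus $\mathbb E\mathcal H\ge\mathcal W/4$, and so $\mathbb P(\mathcal H\ge\mathcal W/8)\ge1/7$.

For some choice of signs, the error is therefore at least $\bar K/(256mT)$ with probability at least $1/7\ge\delta$. Taking the larger of the two lower bounds proves (i).

### C.2 Proof of part (ii)

Draw $\mu\sim\mathcal N(0,\mathrm{Id})$. Give each block an infinite list of conditionally independent observations, which its queries read in order. Put $t_k=256^k$ and $T_k=It_k$.

Let $N_{b,k}$ be the larger of $\lceil T_kV_b/\bar V\rceil$ and the number of queries to block $b$ up to time $t_k$. Let $\mathcal G_k$ be generated by the algorithm's random seed and the first $N_{b,k}$ entries of each list. These sigma-algebras increase with $k$, and $\hat x^{t_k}$ is $\mathcal G_k$-measurable.

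The entries in $\mathcal G_k$ can be revealed one at a time, each choice depending only on the seed and on earlier entries. Given $\mathcal G_k$, the coordinates of $\mu$ are therefore independent Gaussians, with variance $(1+2N_{b,k}/V_b)^{-1}$ in block $b$. Write $\hat\mu_k$ for the conditional mean.

All these variances are at most $\bar V/(2T_k)$. Some block has been queried at most $T_kV_b/\bar V$ times, so for all large $k$ at least one variance is at least $\bar V/(4T_k)$.

Put $r_k=\frac14\sqrt{\bar V\log k/T_k}$. For large $k$,

$$\mathbb P\big(\|\mu-m\hat x^{t_k}\|\ge2r_k\mid\mathcal G_k\big)\ge\mathbb P\big(\mathcal N(0,1)\ge\sqrt{\log k}\big)\ge\frac1k,$$

$$\mathbb P\big(\|\mu-\hat\mu_{k+1}\|\ge r_k/2\mid\mathcal G_{k+1}\big)\le\mathbb P\big(\|\mathcal N(0,\mathrm{Id})\|^2\ge8\log k\big)\le\frac{2^{p/2}}{k^2}.$$

The event $\{\|\hat\mu_{k+1}-m\hat x^{t_k}\|\ge r_k\}$ belongs to $\mathcal G_{k+1}$. By the two displays, its probability given $\mathcal G_k$ is at least $1/k-2^{p/2}/k^2$. Lévy's conditional Borel–Cantelli lemma shows that it occurs infinitely often, almost surely.

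By the ordinary Borel–Cantelli lemma, $\|\mu-\hat\mu_{k+1}\|<r_k/2$ for all large $k$. Hence, infinitely often,

$$F(\hat x^{t_k})-F^*\ge\frac{r_k^2}{8m}=\frac{\bar V\log k}{128\,mIt_k}.$$

Since $\log k\sim\log\log t_k$, Fubini's theorem gives (ii).

### C.3 Proof of part (iii)

The first instance is $\theta\equiv0$. Under it, some block has $n_b\le T/B$. Put

$$q=\frac B{2T}\log\frac1{4\delta}\le\frac12.$$

In the second instance, coordinate $b$ of $\theta$ equals $\sqrt{K/(4q)}$ with probability $q$ and zero otherwise. All other coordinates are zero.

Both instances satisfy $\mu/m\in\mathcal X$ and $\mathbb E\|mx-\theta\|^2\le K$ on $\mathcal X$. Their means are at squared distance $qK/4$. The transcript divergence is

$$n_b\log\frac1{1-q}\le\frac{2qT}B=\log\frac1{4\delta}.$$

The two-point bound gives an error of at least $qK/(32m)\ge BK\log(1/\delta)/(128mT)$ with probability at least $\delta$. ∎
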